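# Stable Matching of Distributions and the Necessity of Changes-in-Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper classifies the identifying assumptions that extend groupwise matching from means to distributions. A *design* is any notion of parallel movement that does not depend on the base period, survives the deletion of groups, preserves exact synthetic control matches, and always admits a counterfactual. No ordering, latent variable, continuity or point identification is assumed. I show that, for any number of donors, periods and observations, every design has the same uniformly valid confidence sets and the same worst-case risks as a model of one of five explicit types. Four types preserve the ranks of a single scalar index, on a line or on a circle. The fifth only holds the composition of the groups fixed. Consequently, the average treatment effect on the treated can be estimated uniformly consistently only if the design is changes-in-changes in a one-to-one index, and I derive the minimax rate for every such index. With continuous densities, the Athey–Imbens design is the only estimable design for one outcome, and there is none for two or more.

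**Key words.** Changes-in-Changes; Distributional Synthetic Control; Stable Matching Condition; Rank Invariance; Uniform Inference

**JEL Classification:** C14, C21, C23

## 1. Introduction

Difference-in-differences (DID) has been extended from means to distributions in many ways. The best known extension, changes-in-changes (CIC; Athey and Imbens, 2006), assumes that the untreated outcome is a monotone function of a scalar unobservable. One would like to weaken this assumption, or to allow several outcomes. The many donor groups of a synthetic control (SC) study seem to offer a way to do so. Examining proposals one at a time cannot settle whether they do. That requires a description of all the alternatives.

Rincón and Song (2025) organize the mean-based designs as forms of groupwise matching. They show when the choice of donors and of base period is irrelevant, and they identify the stability of matching weights as the assumption behind SC. They close by asking how CIC compares with distributional synthetic control (DSC; Gunsilius, 2023) once this framework is carried over to distributions.

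I turn these properties into axioms. Let $P_{j,t}$ be the distribution of the untreated outcome in group $j$ and period $t$, where group $0$ is the treated group. The distributional form of stable matching is
$$P_{0,s}=\sum_j w_jP_{j,s}\quad\Longrightarrow\quad P_{0,t}=\sum_j w_jP_{j,t}. \tag{1.1}$$
This says nothing about a treated group outside the convex hull of the donors. A *design* is a consistent extension of (1.1) to every treated group. It need not supply a formula, and it may identify the counterfactual only partially, or only when there are many donors.

The main result, Theorem 3.2, determines what can be learned from data under any design. Every design is statistically equivalent to a model of the form
$$P_{j,t}=\sum_k b_{jk}\nu_{k,t},\qquad\text{the law of }\rho_t(Y)\text{ under }\nu_{k,t}\text{ does not depend on }t. \tag{1.2}$$
Here $k$ labels latent classes with time-invariant shares $b_{jk}$. The function $\rho_t$ is either a constant or the rank of one scalar index of the outcome, possibly rotated or reflected. The equivalence is exact at every sample size. Whatever a design asserts beyond (1.2) can be neither tested nor used by a uniformly valid procedure.

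Three consequences follow.

1. The scalar rank structure of CIC is necessary. A design under which the average treatment effect on the treated (ATT) can be estimated uniformly consistently must be CIC in a one-to-one index.
2. Additional donors and pre-treatment periods cannot substitute for that structure. Some designs point identify the ATT from several donors, yet their uniformly valid confidence sets never shrink below simple trimming bounds.
3. For a scalar outcome with continuous densities, CIC is the unique estimable extension of DSC based on mixtures. No design also keeps the weights of quantile-based DSC stable.

Uniformity is over all outcome distributions in a given class, subject to a known overlap bound. Densities may be assumed smooth, but no numerical bound on them or their derivatives is assumed. Ordinary CIC meets this standard at the parametric rate.

**Related Literature.** Roth and Sant'Anna (2023) characterize when parallel trends in means is insensitive to functional form. Gunsilius (2023) and Chen and Feng (2023) compare CIC with DSC under specific models. Schindl et al. (2026) study restrictions between mean and distributional parallel trends. Liu (2025) obtains bounds from stable weights on means, and Shi et al. (2022) motivate SC through latent subpopulations.

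For vector outcomes, Torous, Gunsilius and Rigollet (2024) extend CIC by optimal transport. Dance and Bloem-Reddy (2024) and De Lara and Ganassali (2025) study which families of transport maps compose consistently. The first axiom below is a version of that requirement. Braun, Daoud and Peña (2026) identify counterfactual maps from heterogeneity across subpopulations. These papers start from transport maps. Here both the maps and the ordering are derived, and I know of no earlier classification of the statistical content of such assumptions.

The main mathematical step, Theorem 3.1, is a measure-theoretic counterpart of a theorem of Cameron (1976). His theorem sorts infinite permutation groups that are transitive on the finite subsets of each size into the same five types (see also Ackerman et al., 2014). It does not apply here, because the maps are defined only almost everywhere and are transitive only on densities, so I give a direct proof.

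The use of Ramsey's theorem follows Fraïssé (1986), and the comparison of permutation patterns resembles Atkinson and Beals (2001). The statistical conclusion is in the tradition of Canay, Santos and Shaikh (2013) and Shah and Peters (2020). Resampling from a large finite population is a known device (e.g., Barber, 2020). The new ingredient is Lemma B.3, which realizes such populations inside an arbitrary design.

Section 2 defines designs and Section 3 classifies them. Section 4 compares CIC with DSC, Section 5 treats estimation, and Section 6 concludes. The Supplemental Note contains the proofs.

## 2. Causal Inference with Distributional Matching

### 2.1. The Set-Up

Outcomes lie in a compact set $\mathcal Y\subset\mathbf R^d$, the support of an atomless probability measure $\mu$. "Null" and "a.e." refer to $\mu$ and its powers. Let $\mathcal P_\mu$ be the set of distributions with a $\mu$-density, with distance $\|P-Q\|=\sup_B|P(B)-Q(B)|$. The untreated outcome distributions belong to a class $\mathcal P$.

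**Assumption 2.1.** (i) $\mathcal P$ is a convex, dense subset of $\mathcal P_\mu$ whose members have positive densities.

(ii) If $P,Q\in\mathcal P$ and $a>\|P-Q\|$, then $P+aS=Q+aR$ for some $R,S\in\mathcal P$.

Examples are all positive densities and, on a cube, all continuous or all $C^\infty$ positive densities. To check (ii), let $f$ be the density of $P-Q$. Choose $c>0$ so that $h=\sqrt{f^2+c}$ integrates to $2a$, and give $R$ and $S$ the densities $(h\pm f)/(2a)$.

There are $K\ge1$ donor groups and $T\ge2$ periods. Group $0$ is treated in period $T$, when its observed outcome has an arbitrary distribution $P^{\mathsf{tr}}$ on $\mathcal Y$. The data $Z$ are repeated cross-sections, with $n$ independent draws from each group and period. The ATT is
$$\theta=\int y\,dP^{\mathsf{tr}}-\int y\,dP_{0,T}.$$
Write $\bar P_t=K^{-1}\sum_{j=1}^KP_{j,t}$ for the donor pool.

### 2.2. Designs

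For finite lists $\mathbf P,\mathbf P'$ in $\mathcal P$ of equal length, read $\mathbf P\sim\mathbf P'$ as follows: untreated groups with distributions $\mathbf P$ in one period may have distributions $\mathbf P'$ in another.

**Definition 2.1.** The relation $\sim$ is a ***design*** if it has the following properties.

- **(D1) Base period.** For each length, $\sim$ is an equivalence relation.
- **(D2) Donor pool.** The relation is preserved when the same groups are deleted or reordered on both sides.
- **(D3) Stable matching.** If $(P_0,\dots,P_k)\sim(P_0',\dots,P_k')$ and $P_0=\sum_{j\ge1}w_jP_j$ with $w$ in the simplex, then $P_0'=\sum_{j\ge1}w_jP_j'$.
- **(D4) Existence of a counterfactual.** Any two lists of length one are related. If $\mathbf P\sim\mathbf P'$ and $Q\in\mathcal P$, then $(\mathbf P,Q)\sim(\mathbf P',Q')$ for at least one $Q'\in\mathcal P$.

Fix a constant $C>1$. The ***model*** $\mathcal M$ of a design consists of all data generating processes (DGPs) in which the lists $(P_{j,t})_{j=0}^K$, $t=1,\dots,T$, are mutually related and the overlap condition $P_{0,1}\le C\bar P_1$ holds.

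An *automorphism* is a Borel bijection of $\mathcal Y$, defined up to null sets, which together with its inverse preserves null sets. Write $gP$ for the image of $P$ under a map $g$.

**Example 2.1.** Any group of automorphisms that preserves $\mathcal P$ and is transitive on it defines a design, by $\mathbf P\sim g\mathbf P$. For smooth positive densities there are three leading cases.

- The increasing diffeomorphisms of $[0,1]$ give CIC.
- The increasing triangular (Knothe–Rosenblatt) diffeomorphisms of $[0,1]^d$ give a multivariate CIC.
- The group of all diffeomorphisms of $[0,1]^d$ drops monotonicity altogether. It preserves likelihood ratios between groups, so it point identifies $\theta$ whenever the donors' likelihood ratios separate points. ∎

Some familiar assumptions are not designs. Additive parallel trends in distribution functions violates (D4), since it can imply negative probabilities. Parallel trends in means violates (D3). Optimal transport CIC violates (D1) when $d\ge2$, since gradients of convex functions are not closed under composition.

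Every design arises essentially as in Example 2.1. Define its ***trend group*** $\mathbb G$ as the set of automorphisms $g$ such that, for every list $\mathbf P$ in $\mathcal P$, the list $g\mathbf P$ is a limit of lists related to $\mathbf P$.

**Proposition 2.1.** *The set $\mathbb G$ is a group. If $\mathbf P\sim\mathbf P'$, then $\mathbf P'=g\mathbf P$ for some $g\in\mathbb G$. In particular, every orbit of $\mathbb G$ in $\mathcal P_\mu$ is dense.*

## 3. A Classification of Designs

### 3.1. The Five Types

Let $\mathbb G$ act on $\mathcal Y^N$ by applying the same map to each entry. A set is *invariant* if each $g\in\mathbb G$ preserves it up to a null set. A minimal non-null invariant set is an ***atom***. The atoms describe the relations among $N$ individuals that no trend can change.

An ***index*** is a Borel function $\kappa:\mathcal Y\to[0,1]$ that is uniformly distributed under $\mu$. Let $F_P$ be the distribution function of $\kappa$ under $P$, and let $U_P=F_P\circ\kappa$ be the corresponding rank. Table 1 lists four groups $\Gamma$ of maps of the circle $[0,1)$, together with the groups $\Gamma_N$ of permutations that they induce on the ranks of $N$ points.

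**Table 1.** The Four Ordered Types

| Type | $\Gamma$ (mod 1) | $\Gamma_N$ | Example of trends |
|---|---|---|---|
| Line | $u\mapsto u$ | identity | increasing maps |
| Unoriented line | $u\mapsto\pm u$ | identity, reversal | monotone maps of unknown direction |
| Circle | $u\mapsto u+c$, all $c$ | cyclic group | orientation-preserving maps of an angle |
| Unoriented circle | $u\mapsto\pm u+c$, all $c$ | dihedral group | the same, with unknown orientation |

**Theorem 3.1.** *Let $\mathbb G$ be any group of automorphisms whose orbits in $\mathcal P_\mu$ are dense. Exactly one of the following holds.*

***Unordered type.*** *For every $N$, the space $\mathcal Y^N$ is a single atom.*

***Ordered type.*** *There are an index $\kappa$ and a group $\Gamma$ from Table 1 such that:*

*(a) for each $g\in\mathbb G$ and each $P$ with positive density, $U_{gP}\circ g=\gamma\circ U_P$ a.e. for some $\gamma\in\Gamma$;*

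*(b) for every $N$, the atoms are the classes of tuples whose $\kappa$-ranks agree up to a permutation in $\Gamma_N$.*

There are never more than $N!$ atoms. So if the trends preserve the order of an index, the rankings by that index are the atoms and the type is the line. This is the case for CIC, with $\kappa(y)=y$, and for the triangular design, with $\kappa(y)=y_1$.

The design given by all diffeomorphisms is unordered when $d\ge2$. Distinct interior points can be translated locally and independently, so the indicator of an invariant set is a.e. locally constant. The set of tuples of distinct interior points is connected, so the indicator is a.e. constant.

### 3.2. The Statistical Content of a Design

**Definition 3.1.** The ***reduced model*** $\mathcal M^*$ of a design consists of all DGPs for which there are finitely many classes $k$, distributions $\nu_{k,t}\in\mathcal P_\mu$ and probability vectors $(b_{jk})_k$ with the following properties.

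(i) $P_{j,t}=\sum_kb_{jk}\nu_{k,t}$ for all $j$ and $t$, and $b_{0k}\le C\bar b_k$, where $\bar b_k=K^{-1}\sum_{j\ge1}b_{jk}$.

(ii) If the design is ordered, there are $\gamma_t\in\Gamma$ such that, with $\rho_t=\gamma_t\circ U_{\bar P_t}$, the distribution $\rho_t\nu_{k,t}$ does not depend on $t$.

The reduced model depends on the design only through its type and index. It does not require a common trend. Apart from its ranks, each class may evolve in any way.

**Theorem 3.2.** *For every design, $\mathcal M\subset\mathcal M^*$. Let $\ell(Z,\theta)$ be bounded, measurable, and Lipschitz in $\theta$ uniformly in $Z$. Then, for all $K$, $T$, $n$ and $C$,*
$$\sup_{\mathcal M}\mathbf E[\ell(Z,\theta)]=\sup_{\mathcal M^*}\mathbf E[\ell(Z,\theta)].$$
*A closed confidence set for $\theta$ has coverage at least $1-\alpha$ throughout $\mathcal M$ if and only if it has that coverage throughout $\mathcal M^*$.*

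Taking $\ell$ to be a test shows that no pre-trend test of a design has power above its size against $\mathcal M^*$. Under the triangular design, for instance, a uniformly valid procedure can use the monotonicity of the first outcome. It can neither use nor test the conditional monotonicity of the others.

## 4. A Comparison Between CIC and DSC

### 4.1. Matching by Mixtures

If the treated group is a mixture of the donors before treatment, then by (D3) every design, including CIC, gives the same counterfactual as that mixture. This parallels the equivalence result for means in Rincón and Song (2025, Proposition 4.2).

The agreement holds in the population, but it does not carry over to inference. On the class of all positive densities, Proposition 2.1 shows that the weakest design is the one given by all automorphisms. This design is unordered, since its trends can rearrange any index arbitrarily. The next result applies to it and to every other unordered design.

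**Proposition 4.1.** *Let the design be unordered, and let a closed confidence set have coverage at least $1-\alpha$ throughout $\mathcal M$. Take any DGP in $\mathcal M$ with $P_{0,t}\le(C/K)P_{j,t}$ for all $j\ge1$ and $t<T$. Then, for every $n$ and every distribution $Q\le C\bar P_T$, the confidence set contains*
$$\int y\,dP^{\mathsf{tr}}-\int y\,dQ$$
*with probability at least $1-\alpha$.*

These values fill out trimming bounds of the kind in Horowitz and Manski (1995), which use no pre-treatment data. The conclusion holds even when the pre-treatment match is exact and $\theta$ is point identified. Under an unordered design, SC can improve on these bounds only with a further assumption, such as prior knowledge that an exact match exists.

### 4.2. Matching by Quantiles

Gunsilius (2023) averages quantile functions instead of distributions, and relates the stability of these weights to affine trends. Let (D3′) be (D3) with quantile functions in place of distributions.

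**Proposition 4.2.** *Let $\mathcal P$ be the continuous positive densities on $[0,1]$. No design satisfies (D3′).*

The two forms of distributional matching therefore cannot be combined in one assumption satisfying (D1), (D2) and (D4). Each is compatible with these three axioms separately. Mixture matching extends to CIC. Quantile matching extends to the reverse CIC model of Athey and Imbens (2006), in which a common increasing map acts on the values of the distribution functions.

## 5. Estimation under a General Design

Define the minimax risk $\mathsf R_n=\inf_{\hat\theta}\sup_{\mathcal M}\mathbf E|\hat\theta-\theta|$.

Suppose that an index $\kappa$ is one-to-one on a set of full measure, with inverse $q$. The design is ***CIC in the index $\kappa$*** if $(P,Q_1,\dots,Q_k)\sim(P',Q_1',\dots,Q_k')$ holds exactly when $Q_j'=g_{P,P'}Q_j$ for all $j$, where
$$g_{P,P'}=q\circ F_{P'}^{-1}\circ F_P\circ\kappa. \tag{5.1}$$
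Following Chanturiya (1974), define the modulus of variation of $q$ by
$$V(m)=\operatorname*{ess\,sup}_{u_1<\dots<u_{2m}}\ \sum_{i=1}^m|q(u_{2i})-q(u_{2i-1})|.$$

**Theorem 5.1.** *(i) Unless the design is of the line type with an a.e. one-to-one index, $\inf_n\mathsf R_n>0$.*

*(ii) In the remaining case, the design is CIC in its index $\kappa$, and for all $n$,*
$$c\,\frac{V(\lceil\sqrt n\rceil)}{\sqrt n}\le\mathsf R_n\le(4C+2)\,\frac{V(\lceil\sqrt n\rceil)}{\sqrt n},$$
*where $c>0$ depends only on $K$, $T$, $C$ and $d$.*

Thus $\theta$ is uniformly consistently estimable if and only if the design is CIC in an index with $V(m)=o(m)$. It is estimable at the parametric rate if and only if, in addition, $V$ is bounded. When densities are continuous, the freedom in the index disappears.

**Corollary 5.1.** *Let $\mu$ be Lebesgue measure on $[0,1]^d$, and let $\mathcal P$ be the continuous, or the $C^\infty$, positive densities. Fix any $K$, $T$ and $C$.*

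*(i) If $d=1$, exactly one design has $\mathsf R_n\to0$. It is the CIC design of Athey and Imbens, and $\mathsf R_n\asymp n^{-1/2}$.*

*(ii) If $d\ge2$, no design has $\mathsf R_n\to0$.*

## 6. Conclusion

Stable matching, independence of the base period and donor pool, and the existence of a counterfactual admit many identifying assumptions. Their statistical content falls into only five types. Beyond stable composition, the only usable restriction is rank invariance of one scalar index, and only CIC delivers uniformly consistent estimation.

The classification also shows what a different method must give up. It can restrict the distributions to which it applies, as SC does by assuming that a match exists. It can depend on the base period, or concern only some features of the distribution. Or it can impose numerical bounds on densities or trends. The results do not cover such methods, outcomes with atoms, or the additional information in individual-level panels.

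## References

Ackerman, N., Freer, C., Kwiatkowska, A. and Patel, R. (2014). A classification of orbits admitting a unique invariant measure. arXiv:1412.2735.

Athey, S. and Imbens, G. W. (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica*, 74, 431–497.

Atkinson, M. D. and Beals, R. (2001). Permutation involvement and groups. *Quarterly Journal of Mathematics*, 52, 415–421.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14, 3487–3524.

Braun, M., Daoud, A. and Peña, J. M. (2026). Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948.

Cameron, P. J. (1976). Transitivity of permutation groups on unordered sets. *Mathematische Zeitschrift*, 148, 127–139.

Canay, I. A., Santos, A. and Shaikh, A. M. (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica*, 81, 2535–2559.

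Chanturiya, Z. A. (1974). The modulus of variation of a function and its application in the theory of Fourier series. *Soviet Mathematics Doklady*, 15, 67–71.

Chen, S. and Feng, J. (2023). Group-heterogeneous changes-in-changes and distributional synthetic controls. arXiv:2307.15313.

Dance, H. and Bloem-Reddy, B. (2024). Counterfactual cocycles: A framework for robust and coherent counterfactual transports. arXiv:2405.13844.

De Lara, L. and Ganassali, L. (2025). What is a good matching of probability measures? A counterfactual lens on transport maps. arXiv:2509.16027.

Fraïssé, R. (1986). *Theory of Relations*. North-Holland.

Gunsilius, F. F. (2023). Distributional synthetic controls. *Econometrica*, 91, 1105–1117.

Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. *Econometrica*, 63, 281–302.

Lamperti, J. (1958). On the isometries of certain function-spaces. *Pacific Journal of Mathematics*, 8, 459–466.

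Liu, Y. (2025). Synthetic parallel trends. arXiv:2511.05870.

Rincón, R. and Song, K. (2025). Causal inference with groupwise matching. arXiv:2510.26106.

Roth, J. and Sant'Anna, P. H. C. (2023). When is parallel trends sensitive to functional form? *Econometrica*, 91, 737–747.

Royden, H. L. (1988). *Real Analysis*, 3rd ed. Macmillan.

Schindl, K., Fry, J., Gunsilius, F. and Wasserman, L. (2026). Parallel trends as a spectrum. arXiv:2610.31978.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 1514–1538.

Shi, C., Sridhar, D., Misra, V. and Blei, D. M. (2022). On the assumptions of synthetic control methods. *AISTATS*.

Torous, W., Gunsilius, F. and Rigollet, P. (2024). An optimal transport approach to estimating causal effects via nonlinear difference-in-differences. *Journal of Causal Inference*, 12. arXiv:2108.05858.

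---

# Supplemental Note

## A. Proofs of the Results in Section 2

I use the Banach–Lamperti theorem in the following form: a positive linear isometry of $L^1(\mu)$ onto itself acts on densities as $P\mapsto gP$ for some automorphism $g$ (Lamperti, 1958; Royden, 1988, Chapter 15).

A design is preserved by ***pooling***, that is, by replacing two related lists with the same mixtures of their entries. To see this, adjoin the mixtures by (D4), identify their partners by (D3), and delete the original entries by (D2).

**Proof of Proposition 2.1.** *Step 1: distances are preserved.* Let $(P,Q)\sim(P',Q')$ and $a>\|P-Q\|$. Take $R,S\in\mathcal P$ with $P+aS=Q+aR$. Adjoin $R$, $S$ and $(P+aS)/(1+a)$ to the first list. Applying (D3) twice gives $P'+aS'=Q'+aR'$, so $\|P'-Q'\|\le a$. By symmetry, $\|P'-Q'\|=\|P-Q\|$.

*Step 2: $\mathbb G$ is a group.* Adjoining one list and deleting another gives the following, by Step 1.

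(A.1) If $\mathbf P\sim\mathbf P'$ and a list $\mathbf Q$ in $\mathcal P$ is entrywise within $\varepsilon$ of $\mathbf P$, then some $\mathbf Q'\sim\mathbf Q$ is within $\varepsilon$ of $\mathbf P'$.

Automorphisms are isometries, so (D1) shows that $\mathbb G$ contains the identity and is closed under composition. For inverses, choose a list $\mathbf Q$ in $\mathcal P$ close to $g^{-1}\mathbf P$. Then choose $\mathbf Q'\sim\mathbf Q$ close to $g\mathbf Q$, and hence close to $\mathbf P$. By (A.1), some list related to $\mathbf P$ is close to $\mathbf Q$. Thus $g^{-1}\in\mathbb G$.

*Step 3: construction of $g$.* Start from $\mathbf P\sim\mathbf P'$ and adjoin the members of a countable dense subset of $\mathcal P$, alternately on the left and on the right. This produces dense sequences $(P_i)$ and $(P_i')$ whose corresponding finite sublists are related. By Step 1, the map $P_i\mapsto P_i'$ extends to an isometry of $\mathcal P_\mu$ onto itself.

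Pooling and Step 1 give
$$\|P_k-\tfrac12(P_i+P_j)\|=\|P_k'-\tfrac12(P_i'+P_j')\|.$$
Letting $P_k$ approach the midpoint shows that the isometry preserves midpoints, so it is affine. It extends to a linear bijection of $L^1(\mu)$ that preserves integrals and preserves order in both directions, and which is therefore an isometry. So it is induced by an automorphism $g$. By (A.1) and the density of $(P_i)$, we have $g\in\mathbb G$.

Finally, any two members of the dense set $\mathcal P$ lie in one orbit, and $\mathbb G$ acts by isometries. Hence all orbits are dense. ∎

## B. Proofs of the Results in Section 3

In Lemmas B.1–B.4, $\mathbb G$ is any group of automorphisms with dense orbits. For $x\in\mathcal Y^N$ and $\sigma$ in the symmetric group $\mathfrak S_N$, write $x\sigma=(x_{\sigma(1)},\dots,x_{\sigma(N)})$. This action commutes with that of $\mathbb G$.

**Lemma B.1.** *Let $R_i,R_i'\in\mathcal P_\mu$ for $i\le N$, and let $\Lambda=2N^2$. There are $g\in\mathbb G$, $\pi\in\mathfrak S_N$ and $S_i\in\mathcal P_\mu$ such that $S_i\le\Lambda R_i$ and $gS_i\le\Lambda R'_{\pi(i)}$ for all $i$.*

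**Proof.** Choose $g$ that takes the average of the $R_i$ to within $1/(2N)$ of the average of the $R_i'$. Let $a_i$ and $b_k$ be the densities of $gR_i$ and $R_k'$. Then $\int(\sum_ia_i)\vee(\sum_kb_k)\le N+1/2$. Put $m_{ik}=\int a_i\wedge b_k$.

Suppose that no $\pi$ has $m_{i\pi(i)}\ge1/\Lambda$ for all $i$. Hall's marriage theorem gives sets $I,J$ with $|I|+|J|\ge N+1$ and $m_{ik}<1/\Lambda$ on $I\times J$. Using $u\wedge v=u+v-u\vee v$,
$$\frac12\le|I|+|J|-\Big(N+\frac12\Big)\le\int\Big(\sum_Ia_i\Big)\wedge\Big(\sum_Jb_k\Big)\le\sum_{I\times J}m_{ik}<\frac12,$$
a contradiction. So such a $\pi$ exists. Define $S_i$ by giving $gS_i$ the density $(a_i\wedge b_{\pi(i)})/m_{i\pi(i)}$. ∎

A ***matched law*** for $\mathbf x=(x^1,\dots,x^T)\in(\mathcal Y^N)^T$ is a product measure $\bigotimes_t\bigotimes_i g_tS_i$, with $g_t\in\mathbb G$ and $S_i\in\mathcal P_\mu$. Write $\mathbf x\boldsymbol\sigma=(x^1\sigma_1,\dots,x^T\sigma_T)$.

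**Lemma B.2.** *Let $D\subset(\mathcal Y^N)^T$ be non-null and let $\varepsilon>0$. There are a matched law and permutations $\boldsymbol\sigma$, with $\sigma_1$ the identity, such that $\mathbf x\boldsymbol\sigma\in D$ with probability greater than $1-\varepsilon$.*

**Proof.** By martingale convergence along finite partitions of $\mathcal Y$, there is a non-null rectangle $\prod_{t,i}B_{i,t}$ in which $D^c$ has relative measure below $\varepsilon\Lambda^{-NT^2}$. Let $R_{i,t}=\mu(\cdot\mid B_{i,t})$.

Start with $S_i=R_{i,1}$, and let $g_1$ and $\pi_1$ be identities. For $t=2,\dots,T$, apply Lemma B.1 to the current $(S_i)$ and to $(R_{i,t})$, and replace $(S_i)$ by the output. At the end, $g_tS_i\le\Lambda^TR_{\pi_t(i),t}$ for all $i$ and $t$. With $\sigma_t=\pi_t^{-1}$, the law of $\mathbf x\boldsymbol\sigma$ is at most $\Lambda^{NT^2}\bigotimes_{t,i}R_{i,t}$. ∎

**Lemma B.3.** *(i) The space $\mathcal Y^N$ is the union of at most $N!$ atoms, which $\mathfrak S_N$ permutes transitively.*

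*(ii) If $A$ is an atom and $D\subset A^T$ is non-null, then matched laws give $D$ probability arbitrarily close to one.*

**Proof.** (i) Let $A$ be invariant and non-null, and put $B=\bigcup_\sigma A\sigma$. Suppose that $B^c$ is non-null. Apply Lemma B.2 with $T=2$, $D=B\times B^c$ and $\varepsilon=1/2$. Since $B$ is symmetric and invariant, $\bigotimes_iS_i$ gives both $B$ and $B^c$ probability greater than $1/2$, which is impossible.

Thus the permuted copies of any non-null invariant set cover $\mathcal Y^N$. Every such set has measure at least $1/N!$, and (i) follows.

(ii) Suppose that every matched law gives $D$ probability at most $1-\varepsilon$, where $0<\varepsilon\le1/2$. The same then holds for each translate $\mathbf hD$, $\mathbf h\in\mathbb G^T$, because $\mathbb G^T$ maps matched laws to matched laws.

The group $\mathbb G^T$ acts ergodically on $A^T$. Indeed, integrating a bounded invariant function against a bounded function of all blocks but one gives an invariant, hence constant, function of the remaining block. So the invariant function depends on no block. The essential union of the translates of $D$ is therefore $A^T$, and every non-null subset of $A^T$ meets some translate in a non-null set.

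Let $H=\{\sigma:A\sigma=A\}$. Start from $A^T$ and shrink it once for each $\boldsymbol\sigma\in H^T$. This yields a non-null $D^*\subset A^T$ such that every $D^*\boldsymbol\sigma^{-1}$, $\boldsymbol\sigma\in H^T$, lies inside a translate of $D$.

Apply Lemma B.2 to $D^*$. By invariance, $\bigotimes_iS_i$ gives probability greater than $1/2$ to each atom $A\sigma_t^{-1}$. These atoms therefore coincide. Since $\sigma_1$ is the identity, $\boldsymbol\sigma\in H^T$. The matched law thus gives a translate of $D$ probability greater than $1-\varepsilon$, a contradiction. ∎

**Lemma B.4.** *There are atoms $A_N\subset\mathcal Y^N$, $N\ge1$, and a random pair $(U,X)$, with $U$ uniform on $[0,1]$ and $X\sim\mu$, with the following property. For $N$ independent copies $(U_i,X_i)$, the $X_i$ listed in increasing order of the $U_i$ lie in $A_N$ almost surely.*

**Proof.** The preimage of an invariant set under a coordinate projection is invariant. So, off a null set, the atom of a tuple determines the atoms of its subtuples. Fix a realization of an i.i.d. $\mu$ sequence in which every tuple of distinct terms avoids these null sets.

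By Ramsey's theorem, there are infinite sets of indices $I_1\supset I_2\supset\cdots$ such that all $N$-tuples with increasing indices in $I_N$ lie in one atom $A_N$. Consequently, for a.e. $x\in A_N$, every order-preserving subtuple of length $k$ lies in $A_k$.

Now draw $X_1,\dots,X_N$ i.i.d. from $\mu$. Choose $\sigma$ uniformly among the permutations with $(X_1,\dots,X_N)\sigma\in A_N$, which exist by Lemma B.3(i). Set $U^N_{\sigma(r)}=r/N$. The pairs $(U_i^N,X_i)$ are exchangeable, and for $k\le N$,
$$\Pr\{U_1^N<\dots<U_k^N,\ (X_1,\dots,X_k)\notin A_k\}=0. \tag{B.1}$$
Along a subsequence, the finite-dimensional laws converge weakly to those of an exchangeable sequence $(U_i,X_i)$. In the limit the $U_i$ are i.i.d. uniform and the $X_i$ are i.i.d. $\mu$.

Equation (B.1) persists in the limit. To see this, replace $A_k^c$ by an open superset whose measure is larger by at most $\varepsilon$. The resulting event is open and has probability at most $\varepsilon$ for each $N$, hence also in the limit.

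By de Finetti's theorem, the limit sequence is a mixture of i.i.d. sequences. By the law of large numbers, almost every component has the two required marginals. Almost every component also satisfies (B.1) for all $k$. Choose one. ∎

**Proof of Theorem 3.1.** The two alternatives are exclusive because $\Gamma_4\ne\mathfrak S_4$. Let $H_N=\{\sigma:A_N\sigma=A_N\}$. By Lemma B.3(i), the group is unordered if and only if $H_N=\mathfrak S_N$ for all $N$. Suppose it is not unordered. Since distinct atoms are disjoint, for a.e. $x$,
$$x\in A_N\text{ and }x\sigma\in A_N\quad\Longrightarrow\quad\sigma\in H_N. \tag{B.2}$$

*Step 1: $U$ is a function of $X$.* Otherwise there are a number $r$ and a non-null set $B$ on which $0<\Pr\{U\le r\mid X\}<1$. Draw $x_1,\dots,x_N$ independently from $\mu(\cdot\mid B)$. Draw $u_i^-$ from the law of $U$ given $X=x_i$ and $U\le r$. Draw $u_i^+$ likewise given $U>r$.

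For each choice of signs, the law of $(u_i^\pm,x_i)_{i\le N}$ is absolutely continuous with respect to that in Lemma B.4. Hence the list of the $x_i$ sorted by $u_i^-$ lies in $A_N$, and so does the same list with any one entry moved to the end. By (B.2), $H_N$ contains all the cycles $(k,k+1,\dots,N)$. They generate $\mathfrak S_N$, and $N$ is arbitrary, a contradiction.

Thus $U=\kappa(X)$ for an index $\kappa$, and a.e. tuple sorted by $\kappa$ lies in $A_N$.

*Step 2: each trend rotates or reflects the ranks.* Fix $g\in\mathbb G$ and let $\kappa'=U_{g\mu}\circ g$. This is also an index. By the invariance of $A_N$, a.e. tuple sorted by $\kappa'$ lies in $A_N$. I claim that for a.e. $N$-tuple, the $\kappa'$-ranks are obtained from the $\kappa$-ranks by a map $r\mapsto\pm r+c \pmod N$.

If the $\kappa'$-ranks of all $\kappa$-adjacent points differ by $\pm1\pmod N$, the sign is constant because ranks are distinct, and the map has this form. So if the claim fails, a non-null set of tuples contains points $y_1,y_2,y_3,y_4$ such that:

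- neither $y_3$ nor $y_4$ lies between $y_1$ and $y_2$ in the $\kappa$-order;
- in the $\kappa'$-order, $y_3$ lies between $y_1$ and $y_2$, and $y_4$ does not.

We may take the four values of $(\kappa,\kappa')$ to have no ties and to lie in the support of the law of $(\kappa,\kappa')$. Small neighborhoods of them define non-null sets $B_1,\dots,B_4$ such that any selection of one point from each has the same two orderings.

Fix $k$ and $1\le m<k$. Draw $m$ points from $B_3$ and $k-1-m$ points from $B_4$. Form two $k$-tuples, one by adding a point drawn from $B_1$ and one by adding a point drawn from $B_2$. Sort both by $\kappa$. The added point occupies the same position in each.

By (B.2), the permutations $\sigma,\sigma'$ that re-sort these tuples by $\kappa'$ belong to $H_k$. They differ only in that the added point passes the $m$ points of $B_3$. If $B_4$ is last in the $\kappa'$-order, $\sigma^{-1}\sigma'$ is the cycle $(1,\dots,m+1)$ or its inverse. If $B_4$ is first, it is $(k-m,\dots,k)$ or its inverse. In either case these cycles generate $\mathfrak S_k$ as $m$ varies. Since $k$ is arbitrary, this is a contradiction, and the claim holds.

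Apply the claim to the initial segments of an i.i.d. sequence $(x_i)$, divide the ranks by $N$, and pass to a subsequence. By the Glivenko–Cantelli theorem, there are a sign $s$ and a constant $c$ with $\kappa'(x_i)=s\kappa(x_i)+c\pmod 1$ for all $i$. These pairs are almost surely dense in the support of the law of $(\kappa,\kappa')$. Hence
$$U_{g\mu}\circ g=\gamma_g\circ\kappa\ \text{ a.e.},\qquad\gamma_g(u)=su+c\pmod 1. \tag{B.3}$$

*Step 3: conclusion.* Let $\Gamma$ be the smallest group in Table 1 that contains every $\gamma_g$. By (B.3), $g$ acts on the index through the circle homeomorphism $h_g=F_{g\mu}^{-1}\circ\gamma_g$.

For $P$ with positive density, $F_{gP}\circ h_g\circ F_P^{-1}$ is a circle homeomorphism that preserves Lebesgue measure, so it is a rotation or a reflection. It has the same orientation as $\gamma_g$, and it fixes $0$ if $\gamma_g$ does. It therefore belongs to $\Gamma$, which proves (a).

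Next, by (B.2), $H_N$ contains every permutation of ranks that some $\gamma_g$ induces on a non-null set of tuples. A nontrivial rotation induces all cyclic shifts. The map $u\mapsto-u$ induces the reversal. Any other reflection induces all $N$ reflections, which generate the dihedral group. Hence $\Gamma_N\subset H_N$.

The set of tuples sorted by $\kappa$ up to $\Gamma_N$ is thus contained in $A_N$. It is invariant by (B.3), so it equals $A_N$. Lemma B.3(i) now gives (b). ∎

**Proof of Theorem 3.2.** *Step 1: $\mathcal M\subset\mathcal M^*$.* For a DGP in $\mathcal M$, Proposition 2.1 gives $g_t\in\mathbb G$ with $P_{j,t}=g_tP_{j,1}$ for all $j$. Let $r=C^{-1}dP_{0,1}/d\bar P_1\in[0,1]$ and $\beta_j=\int r\,dP_{j,1}$.

Split donor $j$ into two classes whose period-1 distributions are proportional to $rP_{j,1}$ and $(1-r)P_{j,1}$, omitting empty classes. Their shares are $(\beta_j,1-\beta_j)$ in group $j$, $(C\beta_j/K,0)$ in group $0$, and zero elsewhere. Move all classes by $g_t$. Definition 3.1(i) holds by construction, and (ii) follows from Theorem 3.1(a).

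*Step 2: finite populations.* Rescale the loss so that $0\le\ell\le1$ and its Lipschitz constant is at most one. Let $\bar\ell=\sup_{\mathcal M}\mathbf E[\ell]$. Fix a DGP in $\mathcal M^*$ and discard the classes with $\bar b_k=0$. It suffices to show that its risk is at most $\bar\ell$.

Create $M$ individuals for each class, $N$ in all. Let $k(i)$ be the class of individual $i$, and put $\omega_{ji}=b_{jk(i)}/M$. For any distributions $Q=(Q_{i,t})$ on $\mathcal Y$, let $\mathsf{Risk}(Q)$ be the expected loss when $P_{j,t}$ is replaced by $\sum_i\omega_{ji}Q_{i,t}$ and $P^{\mathsf{tr}}$ is unchanged. The fixed DGP corresponds to $Q_{i,t}=\nu_{k(i),t}$. Let $\Psi(\mathbf x)$ be the risk when $Q_{i,t}$ is the point mass at $x_i^t$.

Suppose that $\mathbf x$ is random and independent across $i$, with $x_i^t\sim Q_{i,t}$. Then
$$|\mathbf E[\Psi(\mathbf x)]-\mathsf{Risk}(Q)|\le\delta_M:=\frac{(n(K+1)T)^2}{M}+\frac{\operatorname{diam}\mathcal Y}{\sqrt M}. \tag{B.4}$$
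To see this, generate each untreated observation by first selecting an individual with probabilities $\omega_{ji}\le1/M$. The first term of $\delta_M$ bounds the probability that some individual is selected twice. Given distinct selections, the data have the same law in both experiments. The second term bounds the expected difference between the two values of $\theta$, because $\sum_i\omega_{0i}^2\le1/M$.

*Step 3: a bound on $\Psi$.* Under a matched law, $Q_{i,t}=g_tS_i$. Approximate $(S_i)$ by a list in $\mathcal P$. By the definition of $\mathbb G$, there are mutually related lists arbitrarily close to $(g_tS_i)_i$, $t=1,\dots,T$.

Pooling these lists with the weights $\omega$ gives a DGP in $\mathcal M$. The overlap condition holds because $\omega_{0i}\le CK^{-1}\sum_{j\ge1}\omega_{ji}$. Risk is continuous in total variation, so $\mathsf{Risk}(Q)\le\bar\ell$.

By (B.4), $\mathbf E[\Psi]\le\bar\ell+\delta_M$ under every matched law. Apply Lemma B.3(ii) to the sets $\{\Psi>\bar\ell+\delta_M+\eta\}\cap A^T$, for $\eta>0$. They must be null, so
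$$\Psi\le\bar\ell+\delta_M\quad\text{a.e. on }A^T\text{, for every atom }A. \tag{B.5}$$

*Step 4: a random population for the fixed DGP.* If the design is unordered, draw all $x_i^t\sim\nu_{k(i),t}$ independently. The bound in (B.5) then holds almost surely.

If it is ordered, divide $[0,1]$ into $m$ equal bins. Independently for each $i$, draw a bin according to $\rho_t\nu_{k(i),t}$, which does not depend on $t$. Then draw the $x_i^t$, independently over $t$, from $\nu_{k(i),t}$ conditional on $\rho_t$ falling in that bin. We have $x_i^t\sim\nu_{k(i),t}$, and the law of $\mathbf x$ is absolutely continuous.

When the $N$ bins are distinct, the individuals have the same $\rho_t$-ranks in every period. By Theorem 3.1(b), $x^1,\dots,x^T$ then lie in one atom almost surely. The rank $\rho_t$ is uniform under $\bar P_t$, and $\nu_{k,t}\le\bar P_t/\bar b_k$. So the bins are distinct with probability tending to one as $m\to\infty$.

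In both cases, (B.4) and (B.5) bound the risk of the fixed DGP by $\bar\ell+2\delta_M$. Let $M\to\infty$.

For a closed confidence set $\mathcal C$, apply the result to $\ell=\min\{1,h\operatorname{dist}(\theta,\mathcal C(Z))\}$. As $h\to\infty$, this loss increases to the indicator of non-coverage. ∎

## C. Proofs of the Results in Sections 4 and 5

**Proof of Proposition 4.1.** Let $r=C^{-1}dQ/d\bar P_T$ and $\beta_j=\int r\,dP_{j,T}$, so that $\sum_j\beta_j=K/C$. Split donor $j$ into two classes, with shares $(\beta_j,1-\beta_j)$ in group $j$ and $(C\beta_j/K,0)$ in group $0$.

In period $T$, let the class distributions be proportional to $rP_{j,T}$ and $(1-r)P_{j,T}$. In periods $t<T$, let them be proportional to $P_{0,t}$ and $P_{j,t}-\beta_jP_{0,t}$. The last measure is nonnegative because $\beta_j\le K/C$.

This DGP lies in $\mathcal M^*$, generates the same data as the given one, and has counterfactual $Q$. Apply Theorem 3.2. ∎

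**Proof of Proposition 4.2.** Let $P^\dagger$ be the distribution whose distribution function is the quantile function of $P$. The map $P\mapsto P^\dagger$ is an involution of $\mathcal P$ that turns quantile averages into mixtures. If a design satisfies (D3′), its image under this map is also a design. By Step 1 of the proof of Proposition 2.1, related pairs then have the same value of $\|P-Q\|$ and the same value of $\|P^\dagger-Q^\dagger\|$.

When $P$ is uniform, a change of variables gives $\|P^\dagger-Q^\dagger\|=\|P-Q\|$. By (D4), every pair is related to a pair whose first entry is uniform. So this equality holds for all pairs. But if $P$ and $Q$ agree on $[1/4,1]$, then $\|P^\dagger-Q^\dagger\|\le1/4$, while $\|P-Q\|$ can exceed $1/2$. ∎

**Proof of Theorem 5.1.** Estimators may be projected onto a ball containing all possible values of $\theta$. By Theorem 3.2, $\mathsf R_n$ is therefore also the minimax risk over $\mathcal M^*$.

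(i) I first construct a pair $(X,X')$, each distributed as $\mu$, with $\Pr\{X\ne X'\}>0$. If the design is unordered, take them independent. If it is ordered, draw $X'$ from the conditional law of $\mu$ given $\kappa=\gamma(\kappa(X))$. Here $\gamma$ is a nontrivial element of $\Gamma$ if there is one. Otherwise $\gamma$ is the identity, and $\kappa$ is not a.e. one-to-one.

Since $\mathbf E|X'|^2=\mathbf E|X|^2$, the bounded, mean-zero function $\mathbf E[X'-X\mid X]$ is not a.e. zero. Add a small multiple of a nonzero coordinate of it to $1/C$. This gives a function $r$ with $0<r<1$, $\mathbf E[r(X)]=1/C$ and $\mathbf E[r(X)(X'-X)]\ne0$.

Define two classes by weighting the law of $(X,X')$ in proportion to $r(X)$ and to $1-r(X)$. Give them shares $(1/C,1-1/C)$ in every donor and $(1,0)$ in group $0$. Let the outcome be $X$ before period $T$, and either $X$ or $X'$ in period $T$. Both DGPs lie in $\mathcal M^*$. They generate the same data and have different values of $\theta$, which proves (i).

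(ii) By Theorem 3.1(a), any $g\in\mathbb G$ with $gP=P'$ equals $g_{P,P'}$. Proposition 2.1 shows that related lists satisfy (5.1), and (D4) gives the converse. So the design is CIC in $\kappa$. Note that $V$ is nondecreasing and subadditive, and $V(1)=\operatorname{diam}\mathcal Y$.

*Upper bound.* By selecting donors at random, extract $n-1$ independent draws from $\bar P_1$ and $n$ from $\bar P_T$. Given $y$, let $r$ be one plus the number of period-1 draws with index below $\kappa(y)$. Let $\hat g(y)$ be the period-$T$ draw with the $r$-th smallest index. Estimate $\theta$ by the treated sample mean minus the average of $\hat g$ over group $0$'s period-1 sample.

With $g=g_{\bar P_1,\bar P_T}$, overlap bounds the risk by
$$\frac{2V(1)}{\sqrt n}+C\,\mathbf E\int|\hat g-g|\,d\bar P_1=\frac{2V(1)}{\sqrt n}+\frac Cn\,\mathbf E\sum_{r=1}^n|q(W_{(r)})-q(W'_{(r)})|.$$
Here $W_{(r)}$ and $W'_{(r)}$ are the order statistics of two independent samples of size $n$ from $F_{\bar P_T}$. The equality follows by adding the integration variable to the $n-1$ draws and applying $\kappa\circ g$ to all $n$.

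Let $D$ be $n$ times the Kolmogorov distance between the two empirical distributions. No point lies in more than $D$ of the intervals with endpoints $W_{(r)}$ and $W'_{(r)}$. The intervals can therefore be divided into $D$ families, each consisting of disjoint intervals.

A family of $k$ intervals contributes at most $V(k)\le(k/m+1)V(m)$ almost surely, for any $m$. The sum is thus at most $(n/m+D)V(m)$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbf E[D]\le3\sqrt n$. Taking $m=\lceil\sqrt n\rceil$ proves the upper bound. Averaging the estimator over the random selection of donors does not increase its risk.

*Lower bound.* Identify outcomes with their index values. Let $m=\lceil\sqrt{n(K+1)T}\rceil$ and $\delta=1/(6m)$. Using Lebesgue points of $q$, choose disjoint intervals $I_0<I_1<\dots<I_{2m+1}$ such that the averages $z_k$ of $q$ over $I_k$ satisfy $\sum_{i=1}^m|z_{2i}-z_{2i-1}|\ge V(m)/2$. Selecting one coordinate and one sign gives a set $\mathcal I\subset\{1,\dots,m\}$ with
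$$\Big|\sum_{i\in\mathcal I}(z_{2i}-z_{2i-1})\Big|\ge\frac{V(m)}{4d}.$$

Define the following measures.

- $P'$ is uniform within each $I_k$, with masses $1/3,\delta,\dots,\delta,1/3$.
- $P^0$ is uniform on $[0,1]$, and $P^1$ has density $1+3\delta$, $1$ and $1-3\delta$ on the three thirds of $[0,1]$.
- $\xi$ is Lebesgue measure on $\bigcup_{i\in\mathcal I}J_{2i-1}$, where $J_k=[1/3+(k-1)\delta,\,1/3+k\delta]$.
- $Q^h=(1-a\xi([0,1]))P^h+a\xi$ for $h=0,1$, where $a=\min\{1,C-1\}$.

Under hypothesis $h$, every donor has distribution $P^h$ before period $T$ and $P'$ in period $T$. Group $0$ has distribution $Q^h\le CP^h$ before period $T$. Its counterfactual is the image of $Q^h$ under $F_{P'}^{-1}\circ F_{P^h}$. Both DGPs lie in $\mathcal M^*$, with classes proportional to $Q^h$ and $P^h-Q^h/C$.

The map $F_{P'}^{-1}\circ F_{P^h}$ takes $P^h$ to $P'$, and it takes $J_{2i-1}$ affinely onto $I_{2i-1+h}$. The two values of $\theta$ therefore differ by at least $a\delta V(m)/(4d)$.

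Each pre-treatment observation contributes Kullback–Leibler divergence at most $\chi^2(P^1,P^0)=1/(6m^2)$, by convexity in the case of group $0$. The total is at most $1/6$. By Pinsker's inequality, the two laws of the data are within $1/2$ in total variation. Le Cam's two-point bound gives $\mathsf R_n\ge aV(m)/(96dm)$, and $V(m)\ge V(\lceil\sqrt n\rceil)$. ∎

**Proof of Corollary 5.1.** Suppose that $\mathsf R_n\to0$. By Theorem 5.1, the design is CIC in an index with $V(m)=o(m)$.

Each $g=g_{P,P'}$ maps $\mathcal P$ into $\mathcal P$. Take $Q$ with $dQ/dP$ proportional to $1+y_k$. Then $d(gQ)/dP'$ is continuous and is a.e. proportional to $1+(g^{-1}y)_k$. So $g^{-1}$ has a continuous version, and by symmetry so does $g$. Hence $g$ is a homeomorphism of the cube.

(i) Let $d=1$. The group generated by the maps $g_{P,P'}$ has dense orbits and preserves the $\kappa$-order. By Lemma B.3(i), its atoms on triples are the six $\kappa$-rankings. Its members are monotone, so it also preserves which of three points is the median. The $\kappa$-rank of the median is therefore a.e. constant.

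This rank cannot be the lowest or the highest, since one point cannot lie between every two of three others. So the $\kappa$-order and the usual order define the same betweenness relation. On an i.i.d. sequence they agree or are opposite, which gives $\kappa(y)=y$ a.e. or $\kappa(y)=1-y$ a.e. Both indices yield the Athey–Imbens design. That design has $V\equiv1$, so $\mathsf R_n\asymp n^{-1/2}$.

(ii) Let $d\ge2$. The function $q$ has one-sided essential limits everywhere. Otherwise, alternating between two essential cluster values would give $V(m)\ge cm$ for some $c>0$. Let $\Sigma$ be the support of the law of $(\kappa(Y),Y)$ for $Y\sim\mu$. Its section $\Sigma_u$ consists of the one-sided limits of $q$ at $u$. So it has at most two points, and it has one point for all but countably many $u$.

For each $P\in\mathcal P$, the homeomorphism $(u,y)\mapsto(F_P(u),g_{P,\mu}(y))$ preserves $\Sigma$. Suppose that $\Sigma_u\cap\Sigma_v\ne\emptyset$ for some $0<u<v<1$. The same then holds at $(F_P(u),F_P(v))$, and these pairs are dense among all increasing pairs. By compactness, every two sections intersect. Then $q$ is a.e. constant, which is impossible.

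It follows that the compact sets $\bigcup_{u\le1/2}\Sigma_u$ and $\bigcup_{u\ge1/2}\Sigma_u$ meet only inside the finite set $\Sigma_0\cup\Sigma_{1/2}\cup\Sigma_1$. They cover the cube, and each has measure at least $1/2$. A finite set thus disconnects the cube, which is false for $d\ge2$. ∎
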